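\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\LARGE\bf Structured Control of Regular Nonlinear Networks\\
Is a Convex Problem Beyond a Constant Sensing Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the design of memoryless feedback laws for a network of nonlinear stochastic systems over a finite horizon, when each controller observes only the states within distance $\kappa$. Controllers can then signal through the plant, and the problem is nonconvex in general. We assume that the graph has polynomial growth, that each node has a scalar input perturbed by Gaussian noise, and that the centralized problem is regular. Regularity means that the optimal closed loop forgets its initial state exponentially fast in a coupling sense, and that the Bellman minimization is diagonally dominant and exponentially local. We prove that once $\kappa$ exceeds a constant, independent of the number of nodes and of the horizon, the exact expected cost is strictly convex on a box of feedback laws that contains the optimum over all measurable local laws. This optimum is unique, every person-by-person optimal law equals it, and a sequence of local least squares fits attains its cost at a geometric rate. We give an explicit sufficient condition for regularity that needs no smoothness of the dynamics. We also show that regular instances remain NP-hard when the radius is too small.
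\end{abstract}

\section{INTRODUCTION}

When every controller in a stochastic system sees the whole state, dynamic programming characterizes the optimal feedback law. When each controller sees only part of it, an action also changes what other controllers will learn. Such signaling can make the optimal law nonlinear in a linear quadratic problem \cite{wits68}, and the general design problem is NP-hard \cite{pt86}.

Existing approaches are of three kinds. Exact methods restrict the information pattern so that signaling is impossible or useless \cite{radner,hochu,rl06}. Locality methods allow signaling, but bound the performance only up to an error that decreases with the sensing radius \cite{shin,qwl,zhang}. Surrogate methods replace the cost by a convex one. Dvijotham, Todorov and Fazel \cite{dtf} built surrogates from two facts: the map from state trajectories back to disturbances is affine in the feedback law, and its determinant does not depend on the law. They observed that both facts hold for nonlinear control-affine systems. Their nonlinear surrogate, however, requires a maximization over all trajectories and has no suboptimality bound. They left efficient nonlinear design as an open direction.

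This paper applies the same two facts to the expected cost itself. We consider networks with noisy scalar inputs on graphs of polynomial growth, and we require the \emph{centralized} solution to be regular (section \ref{sec:problem}). For these networks there is a sensing radius, independent of the network size and the horizon, beyond which memoryless structured design is exactly a convex problem (section \ref{sec:main}). The information pattern need not be nested, and the centralized law need not be implementable. In particular, a law that no single controller can improve is globally optimal, as in Radner's theorem for static teams \cite{radner}.

The optimum can be approached at a geometric rate by local regressions that do not use the centralized solution. With bounded costs and finite-valued sensors whose values are not too rare, this gives a randomized polynomial time algorithm (section \ref{sec:algo}). Regularity alone does not make the problem easy, since it is NP-hard at smaller radii (section \ref{sec:limits}).

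The argument has two parts. First, the second derivative of the cost is the sum of a positive term and a signaling term. We bound the signaling term by a small multiple of the positive one, with no loss in the dimension. This proves convexity on a box around the centralized law. Second, a maximum principle shows that clipping any law to this box lowers its cost.

\section{PROBLEM FORMULATION}\label{sec:problem}

Consider $n$ subsystems at the nodes of a connected graph with distance $d$, and let $\Lambda_i(\ell)=\{j:d(i,j)\le\ell\}$. The state $x_{t,i}$ of node $i$ lies in a standard Borel space, and $x_1$ has an arbitrary law. For $t=1,\dots,N-1$,
\begin{equation}\label{eq:dyn}
x_{t+1,i}=\Phi_{t,i}(x_t,z_{t,i}),\qquad z_{t,i}=b_{t,i}(x_t)\,u_{t,i}+w_{t,i}.
\end{equation}
The inputs $u_{t,i}$ are real numbers. The $w_{t,i}$ are standard Gaussian vectors, independent of each other and of $x_1$. The maps $\Phi_{t,i}$ and $b_{t,i}$ are measurable and depend on $x_t$ only through $\Lambda_i(1)$. This includes the network form of the control-affine model of \cite{dtf},
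\[
x_{t+1,i}=a_{t,i}(x_t)+B_{t,i}(x_t)u_{t,i}+D_{t,i}w_{t,i},
\]
with $D_{t,i}$ invertible and $b_{t,i}=D_{t,i}^{-1}B_{t,i}$. It also allows saturations, switches and finite state spaces.

Controller $i$ reads a sensor $y_{t,i}=\phi_{t,i}(x_t)$. The sensors have \emph{range} $\kappa$ if each $\phi_{t,i}$ depends only on $\Lambda_i(\kappa)$. A law $u_{t,i}=K_{t,i}(x_t)$ is \emph{admissible} if each $K_{t,i}$ is a measurable function of $y_{t,i}$. Admissible laws form a linear space. Write $\E_K$ for expectation in closed loop with $K$. For families of functions indexed by $(t,i)$, put
\[
\langle f,h\rangle_K=\sum_{t,i}\E_K[f_{t,i}(x_t)h_{t,i}(x_t)],\qquad
\norm{h}_K^2=\langle h,h\rangle_K,\qquad
\norm{h}_\infty=\sup_{t,i,x}|h_{t,i}(x)|.
\]
We write $|\cdot|$ for the Euclidean norm and $\osc f=\sup f-\inf f$.

The variables $x_1$ and $\mathbf z=(z_{t,i})$ determine all the states, whatever the law. The map from $\mathbf z$ back to the disturbances is affine in $K$. It is also triangular with identity diagonal, so it preserves volume. These are the two facts from \cite{dtf}. They show that, given $x_1$, the density of $\mathbf z$ is
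\begin{equation}\label{eq:density}
\mathrm{const}\cdot\exp\Big(-\frac12\sum_{t,i}|z_{t,i}-b_{t,i}(x_t)K_{t,i}(x_t)|^2\Big),
\end{equation}
with a constant that does not depend on $K$. All closed loops therefore have the same null sets, and we identify laws that agree almost surely. For bounded $b$, $f$ and $h$, differentiating \eqref{eq:density} gives
\begin{equation}\label{eq:score}
\frac{d}{d\theta}\E_{K+\theta h}[f(x_t)]=\E_{K+\theta h}[Z_tf(x_t)],\qquad
Z_t=\sum_{s<t}\sum_j h_{s,j}(x_s)\,b_{s,j}(x_s)^Tw_{s,j}.
\end{equation}

\subsection{Control Objective}

Given measurable costs $c_t\ge0$, the design problem is
\begin{equation}\label{eq:problem}
\underset{K\text{ admissible}}{\text{Minimize}}\quad
J(K)=\E_K\Big[\sum_{t=1}^{N-1}c_t(x_t,u_t)+c_N(x_N)\Big].
\end{equation}
The centralized problem is solved by $V_N=c_N$ and
\[
Q^c_t(x,u)=c_t(x,u)+\E[V_{t+1}(x_{t+1})\mid x_t=x,u_t=u],\qquad
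V_t(x)=\min_uQ_t^c(x,u).
\]
We assume that these functions are finite, that the minimum is attained by a measurable law $K^c_t(x)$, and that $J^c=\E V_1(x_1)$ is finite. The loss caused by a deviation $v\in\R^n$ is
\[
A_t(x,v)=Q_t^c(x,K_t^c(x)+v)-V_t(x)\ge0 .
\]
Adding up the Bellman equations gives
\begin{equation}\label{eq:excess}
J(K)=J^c+\sum_t\E_K\big[A_t(x_t,K_t(x_t)-K_t^c(x_t))\big].
\end{equation}
We define the excess cost-to-go of $K$ by $S_N^K=0$ and
\begin{equation}\label{eq:Q}
Q_t^K(x,u)=A_t(x,u-K_t^c(x))+\E[S^K_{t+1}(x_{t+1})\mid x_t=x,u_t=u],\qquad
S_t^K(x)=Q_t^K(x,K_t(x)).
\end{equation}
The function $Q_t^K$ involves only the stages $K_s$ with $s>t$. When they exist, put
\[
\xi^K_t(x)=\nabla_uQ_t^K(x,K_t(x)),\qquad
G^K_{t,i}=\E_K[\xi^K_{t,i}(x_t)\mid y_{t,i}].
\]
The usual action-value function of $K$ is $Q_t^K+V_t$. Since $V_t$ does not involve $u$, the gradients $\xi^K$ and $G^K$ can be evaluated without solving the centralized problem.

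\subsection{A General Class of Networks}

The maximal coupling of two probability measures $\mu,\nu$ at total variation distance $\tau$ places $\mu\wedge\nu$ on the diagonal and adds $(\mu-\nu)_+\otimes(\nu-\mu)_+/\tau$ if $\tau>0$. Two copies $x,x'$ of a closed loop are \emph{coupled node by node} if, given the past, the pairs $(x_{t+1,i},x'_{t+1,i})$ are drawn independently over $i$ from the maximal couplings of their transition laws.

Let $L\ge2$. We call the network \emph{$L$-regular} if $|\Lambda_i(\ell)|\le L(1+\ell)^L$, $|b_{t,i}|\le L$, and the following hold for all $t$ and $i$.
\begin{itemize}
\item[R1] \emph{Stability.} Two copies of the closed loop of $K^c$, started at a time $s\le t$ from any two states and coupled node by node, satisfy $\Pr(x_{t,i}\ne x'_{t,i})\le Le^{-(t-s)/L}$.
\item[R2] \emph{Diagonal dominance.} $A_t(x,\cdot)$ is $C^2$, and at every $(x,v)$ its Hessian $H$ satisfies
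\[
H_{ii}-\sum_{j\ne i}|H_{ij}|\ge 1/L,\qquad \sum_j|H_{ij}|\le L.
\]
\item[R3] \emph{Locality.} If $(x,v)$ and $(x',v')$ agree on $\Lambda_i(\ell)$, with $\ell\ge1$ and $\norm{v}_\infty,\norm{v'}_\infty\le1$, then
\[
|K^c_{t,i}(x)-K^c_{t,i}(x')|+|\partial_{v_i}A_t(x,v)-\partial_{v_i}A_t(x',v')|\le Le^{-\ell/L}.
\]
\end{itemize}
None of these conditions refers to the sensors. On graphs of polynomial growth, the following networks are regular with $L$ independent of $n$ and $N$.
\begin{itemize}
\item[1] The system $x_{t+1}=a_t(x_t)+u_t+w_t$ on $\R^n$, with cost $\frac12\sum_t|x_t|^2$. The nearest-neighbor drift $a_t$ is arbitrary and may be unbounded. Here $K^c_t=-a_t$ and $A_t=\frac12|v|^2$.
\item[2] The same system with bounded drift, a control penalty and additional bounded local costs, under the inequality in theorem \ref{thm:explicit}. Without the additional costs, this inequality holds for couplings of any strength if the control penalty is small enough. In this class $K^c_{t,i}$ generally depends on distant nodes.
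\item[3] Any system \eqref{eq:dyn} with bounded $b$, $c_t=\frac12|u-k_t(x)|^2$ and $c_N=0$, where $k$ is an exponentially local law that satisfies R1. This is the problem of best imitating $k$ in closed loop with limited sensors.
\end{itemize}

\section{MAIN TECHNICAL RESULTS}\label{sec:main}

Our results use the following hypothesis, in which $p$ is a sufficiently large number that depends only on $L$.

\smallskip\noindent
\textbf{(H)} \emph{The network is $L$-regular, the sensors have integer range $\kappa\ge2$, and some admissible law $K^0$ satisfies $\norm{K^0-K^c}_\infty\le\eps$, where $\eps=\kappa^{-p}$.}
\smallskip

Theorem \ref{thm:radius} shows that (H) holds automatically beyond a constant sensing radius. Define the box
\[
\B=\{K\text{ admissible}:\norm{K-K^0}_\infty\le g\},\qquad g=8L^2\eps .
\]
In the proofs, $C$ denotes a constant that depends only on $L$, and $M$ denotes a quantity of the form $\kappa^C$. Both may change from line to line, and neither depends on $p$. We will need finitely many inequalities of the form $M\sqrt g\le1/C$. We fix $p$ so that all of them hold. In particular, $\norm{K-K^c}_\infty\le2g\le1$ on $\B$.

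A function $f$ of the state is \emph{$\delta$-local at $i$} if $f=\sum_{\ell\ge0}f^\ell$, where $f^\ell$ depends only on $\Lambda_i(\ell)$ and $|f^\ell|\le M\delta e^{-\ell/M}$. Write $P_{s,t}f(x)=\E_K[f(x_t)\mid x_s=x]$. Every $K\in\B$ has the following properties (appendix, theorems \ref{thm:forget} and \ref{thm:togo}).
\begin{itemize}
\item[P1] If $f$ is bounded and depends only on a set $I$ of nodes, then $\osc P_{s,t}f\le2|I|e^{-(t-s)/M}\osc f$.
\item[P2] The Hessian of $Q_t^K(x,\cdot)$ satisfies R2 with $2L$ in place of $L$, and $\norm{\nabla_uQ^K_t(x,K_t^0(x))}_\infty\le g/(4L)$.
\item[P3] $\xi^K_{t,i}$ is $\sqrt g$-local at $i$.
\end{itemize}

\subsection{PROOF OF CONVEXITY}

We first bound the effect of a change of law on all later local observations together. Both norms in the bound are mean square norms under the same closed loop. This allows us to treat changes that are discontinuous or concentrated on rare events.

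\begin{thm}\label{thm:signal}
Assume (H) and let $K\in\B$. Let $h$ and $f$ be bounded, with each $f_{t,i}$ depending only on $\Lambda_i(\ell)$. Define $Z_t$ from $h$ by \eqref{eq:score}. Then
\[
\Big|\sum_{t,i}\E_K[Z_tf_{t,i}(x_t)]\Big|\le M(1+\ell)^C\norm{h}_K\norm{f}_K .
\]
\end{thm}

\begin{proof}
Fix $(s,j)$ and $(t,i)$ with $k=t-s\ge1$. Let $X=h_{s,j}(x_s)b_{s,j}(x_s)^Tw_{s,j}$ and $F=f_{t,i}(x_t)$. Write $\norm{\cdot}_2$ for the mean square norm under $K$. Then $\E X=0$ and $\norm{X}_2\le L\norm{h_{s,j}}_2$.

In closed loop, a disturbance travels a distance at most $\kappa$ per step. If $d(i,j)>\ell+\kappa k$, then $F$ does not involve $w_{s,j}$, and so $\E[XF]=0$.

In general, let $\nu$ be the law of $x_t$ restricted to $\Lambda_i(\ell)$, and let $\nu_x$ be its conditional law given $x_{s+1}=x$. By P1, their total variation distance is at most
\[
\tau_k=2L(1+\ell)^Le^{-(k-1)/M}.
\]
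The Cauchy--Schwarz inequality for the measure $|\nu_x-\nu|$ gives
\[
\Big(\int f_{t,i}\,d(\nu_x-\nu)\Big)^2\le2\tau_k\int f_{t,i}^2\,d(\nu_x+\nu).
\]
Averaging over $x=x_{s+1}$ yields $\norm{\E[F\mid x_{s+1}]-\E F}_2\le2\sqrt{\tau_k}\norm{F}_2$, which is Ibragimov's inequality \cite{ibra}. By the Markov property,
\[
|\E[XF]|=\big|\E\big[X(\E[F\mid x_{s+1}]-\E F)\big]\big|
\le2L\sqrt{\tau_k}\,\norm{h_{s,j}}_2\norm{f_{t,i}}_2 .
\]
The sum in the theorem is thus bounded by a bilinear form in the numbers $\norm{h_{s,j}}_2$ and $\norm{f_{t,i}}_2$. Its matrix is nonnegative, with all row and column sums at most
\[
\sum_{k\ge1}2L^2(1+\ell+\kappa k)^L\sqrt{\tau_k}\le M(1+\ell)^C.
\]
The same quantity therefore bounds its spectral norm.
\end{proof}

\begin{thm}\label{thm:convex}
Assume (H). Then $J$ is strictly convex on $\B$. If $K$ and $K+h$ belong to $\B$, then
\begin{equation}\label{eq:twosided}
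\frac1{8L}\norm{h}_K^2\ \le\ J(K+h)-J(K)-\langle G^K,h\rangle_K\ \le\ 2L\norm{h}_K^2 .
\end{equation}
\end{thm}

\begin{proof}
Consider the laws $K+\theta h\in\B$ for $0\le\theta\le1$. We drop the superscripts on $Q,S,\xi$ and write $J(\theta)$, $\E_\theta$ and $\norm{\cdot}_\theta$. The expectation in \eqref{eq:Q} integrates a bounded function against a shifted Gaussian density. By backward induction, $S_t(x)$ is $C^2$ in $\theta$, with derivatives bounded uniformly in $x$. Denoting these derivatives by dots, we have
\begin{align*}
\dot S_t&=h_t^T\xi_t+\E_\theta[\dot S_{t+1}\mid x_t],\\
\ddot S_t&=h_t^T(\nabla_u^2Q_t)h_t+2\E_\theta[(Z_{t+1}-Z_t)\dot S_{t+1}\mid x_t]+\E_\theta[\ddot S_{t+1}\mid x_t].
\end{align*}
The first line gives $\dot S_{t+1}=\E_\theta[\sum_{s>t}h_s^T\xi_s\mid x_{t+1}]$. Since $J=J^c+\E S_1$ and $h$ is admissible, we obtain $J'(0)=\langle G^K,h\rangle_K$ and
\begin{equation}\label{eq:hessian}
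J''(\theta)=\sum_t\E_\theta[h_t^T(\nabla_u^2Q_t)h_t]+2\sum_{t,i}\E_\theta[Z_t\,h_{t,i}\xi_{t,i}].
\end{equation}

By P2 and Gershgorin's theorem, the first sum lies between $\norm{h}_\theta^2/(2L)$ and $2L\norm{h}_\theta^2$. The second sum is the signaling term. Expand $\xi_{t,i}=\sum_\ell\xi^\ell_{t,i}$ by P3, and put $f^\ell_{t,i}=h_{t,i}\xi^\ell_{t,i}$. This function depends only on $\Lambda_i(\ell+\kappa)$, and $\norm{f^\ell}_\theta\le M\sqrt g\,e^{-\ell/M}\norm{h}_\theta$. Applying theorem \ref{thm:signal} and summing over $\ell$ bounds the absolute value of the signaling term by $M\sqrt g\norm{h}_\theta^2$. By the choice of $p$,
\[
\frac1{3L}\norm{h}_\theta^2\le J''(\theta)\le3L\norm{h}_\theta^2 .
\]
This proves strict convexity.

It remains to compare the norms along the segment. By \eqref{eq:score} and theorem \ref{thm:signal}, applied to $f_{t,i}=h_{t,i}^2$,
\[
\Big|\frac{d}{d\theta}\norm{h}_\theta^2\Big|
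=\Big|\sum_{t,i}\E_\theta[Z_th_{t,i}^2]\Big|\le Mg\norm{h}_\theta^2 .
\]
Hence $\frac34\norm{h}_K^2\le\norm{h}_\theta^2\le\frac43\norm{h}_K^2$, and $J''(\theta)$ lies between $\norm{h}_K^2/(4L)$ and $4L\norm{h}_K^2$. Taylor's formula gives \eqref{eq:twosided}.
\end{proof}

\subsection{GLOBAL OPTIMALITY}

Convexity on $\B$ does not by itself exclude a better law that uses large signals. We now rule this out. An admissible law is \emph{person-by-person optimal} if it has finite cost and no admissible change of a single function $K_{t,i}$ lowers the cost.

\begin{thm}\label{thm:global}
Assume (H). Then problem \eqref{eq:problem} has a unique solution $K^*$, and $K^*\in\B$. Thus \eqref{eq:problem} has the same value and the same solution as the convex problem $\min_{K\in\B}J(K)$. Every person-by-person optimal law equals $K^*$.
\end{thm}

\begin{proof}
Let $Q=Q_t^{K}(x,\cdot)$, where the stages of $K$ after time $t$ lie in the box, and let $u^0=K_t^0(x)$. For any $v\in\R^n$, P2 gives
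\begin{equation}\label{eq:meanvalue}
\nabla Q(u^0+v)=\nabla Q(u^0)+\bar Hv,\qquad \norm{\nabla Q(u^0)}_\infty\le\frac g{4L},
\end{equation}
where the averaged Hessian $\bar H$ satisfies R2 with $2L$. If $|v_i|=\norm{v}_\infty\ge g$, it follows that
\[
\sgn(v_i)\,\partial_iQ(u^0+v)\ge\frac{\norm{v}_\infty}{2L}-\frac g{4L}>0 .
\]
Let $[v]_\lambda$ be obtained by clipping each coordinate of $v$ to $[-\lambda,\lambda]$. For all but finitely many $\lambda\in(g,\norm{v}_\infty)$,
\[
\frac d{d\lambda}Q(u^0+[v]_\lambda)=\sum_{i:|v_i|>\lambda}\sgn(v_i)\,\partial_iQ(u^0+[v]_\lambda)>0 .
\]
Therefore
\begin{equation}\label{eq:clip}
Q(u^0+v)\ge Q(u^0+[v]_g),\quad\text{with strict inequality if }\norm{v}_\infty>g .
\end{equation}

Now let $K$ be any admissible law, and set $\bar K=K^0+[K-K^0]_g$. Clipping acts on each controller separately, so $\bar K\in\B$. The functions $S_t^{\bar K}$ are bounded. Telescoping them in \eqref{eq:excess} gives the performance difference identity \cite{kl02},
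\[
J(K)=J(\bar K)+\sum_t\E_K\big[Q_t^{\bar K}(x_t,K_t(x_t))-Q_t^{\bar K}(x_t,\bar K_t(x_t))\big].
\]
By \eqref{eq:clip}, $J(K)>J(\bar K)$ unless $K=\bar K$ almost surely. So it suffices to minimize over $\B$.

The set $\B-K^0$ is closed, bounded and convex in the Hilbert space with norm $\norm{\cdot}_{K^0}$. All the norms $\norm{\cdot}_K$ define the same convergence on this set, because its elements are uniformly bounded and the underlying measures are equivalent. By \eqref{eq:twosided}, $J$ is continuous on $\B$. Being convex, it is weakly lower semicontinuous and attains its minimum. Strict convexity gives uniqueness.

Finally, let $K$ be person-by-person optimal. Suppose, by backward induction, that its stages after time $t$ lie in the box. By \eqref{eq:excess} and R2, $K_t-K_t^c$ is square integrable. By \eqref{eq:meanvalue}, so is $\xi_t^K$. A change of $K_t$ alters $J$ by the same amount as it alters $\E_KQ_t^K(x_t,K_t(x_t))$. Optimality in each $K_{t,i}$ therefore gives $G^K_{t,i}=0$. Since $K_t-\bar K_t$ is admissible and square integrable, convexity of $Q_t^K(x,\cdot)$ yields
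\[
0=\E_K[(K_t-\bar K_t)^T\xi^K_t]\ge\E_K[Q_t^K(x_t,K_t)-Q_t^K(x_t,\bar K_t)].
\]
By \eqref{eq:clip}, $K_t=\bar K_t$ almost surely, which completes the induction. Thus $K\in\B$ and $G^K=0$. Inequality \eqref{eq:twosided} now gives $K=K^*$.
\end{proof}

\subsection{INTERPRETATION OF THE HYPOTHESIS}

Hypothesis (H) requires an error that is polynomially small in $\kappa$. Locality provides one that is exponentially small.

\begin{thm}\label{thm:radius}
For every $L$ there is a number $\kappa_0$ with the following property. Consider an $L$-regular network of any size and horizon in which controller $i$ observes exactly the current states in $\Lambda_i(\kappa)$, with $\kappa\ge\kappa_0$. Then (H) holds. In particular, the design problem reduces exactly to a convex problem, and its unique solution is the only person-by-person optimal law.
\end{thm}

\begin{proof}
Define $K^0_{t,i}$ by evaluating $K^c_{t,i}$ with the states outside $\Lambda_i(\kappa)$ frozen at fixed values. This law is admissible, and $\norm{K^0-K^c}_\infty\le Le^{-\kappa/L}$ by R3. Choose $\kappa_0\ge2$ so that $Le^{-\kappa/L}\le\kappa^{-p}$ for all $\kappa\ge\kappa_0$.
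\end{proof}

Hypothesis (H) also covers other sensors. In the first example of section \ref{sec:problem}, it says that each controller can determine its own drift to within $\kappa^{-p}$ noise standard deviations. The error may come from quantization or from neighbors that it does not observe.

For laws that are linear in a fixed set of features, as in \cite{dtf}, theorem \ref{thm:convex} shows that $J$ is convex in the gains as long as the law lies in $\B$. Any further convex constraints may be imposed there. Such constraints need not be preserved by clipping, so in that case we claim optimality only within $\B$.

\section{ALGORITHMS AND COMPUTATION}\label{sec:algo}

The box $\B$ is defined through $K^c$, which is itself expensive to compute. The following iteration finds the box without it. One step is
\begin{equation}\label{eq:step}
K_{t,i}\leftarrow K_{t,i}-\frac1{4L}\widehat G_{t,i},
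\end{equation}
where $\widehat G_{t,i}$ is an admissible estimate of $G^K_{t,i}$, the least squares fit of $\xi^K_{t,i}$ by a function of $y_{t,i}$. This is a form of natural policy gradient \cite{kakade}. We begin with a backward pass, in the spirit of \cite{psdp}.

\begin{thm}\label{thm:algo}
Assume (H). Start from any admissible law with $\norm{K-K^c}_\infty\le R$, where $R\ge1$. For $t=N-1,\dots,1$ in turn, apply \eqref{eq:step} to stage $t$ alone, $\lceil8L^2\log(R/\eps)\rceil$ times. Then apply it to all stages at once, $k$ times. If every estimate has error at most $\tau\le\eps$ in the supremum norm, the resulting law satisfies
\[
J(K)-J(K^*)\le nN\big(e^{-k/(16L^2)}+2L\tau^2\big).
\]
\end{thm}

\begin{proof}
Let $\eta=1/(4L)$. Suppose that the stages after $t$ lie in the box, and put $v=K_t-K_t^0$. The matrix in \eqref{eq:meanvalue} satisfies $\norm{I-\eta\bar H}_{\infty\to\infty}\le1-1/(8L^2)$. Moreover,
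\[
v_i-\eta G^K_{t,i}=\E_K[v_i-\eta\xi^K_{t,i}\mid y_{t,i}],
\]
and conditional expectation does not increase the supremum norm. Since $\tau\le g/(8L)$, the updated deviation $v^+$ satisfies
\[
\norm{v^+}_\infty\le\Big(1-\frac1{8L^2}\Big)\norm{v}_\infty+\frac1{8L^2}\cdot\frac{3g}4 .
\]
Initially $\norm{v}_\infty\le2R$. After the prescribed number of steps it is at most $2\eps+3g/4\le g$. So the backward pass ends in $\B$, and all later iterates stay there.

For the simultaneous steps, minimizing the lower bound in \eqref{eq:twosided} over $h$ gives $J(K)-J(K^*)\le2L\norm{G^K}_K^2$. The upper bound gives
\[
J(K-\eta\widehat G)-J(K)\le\frac\eta2\big(\norm{\widehat G-G^K}_K^2-\norm{G^K}_K^2\big)
\le\frac{nN\tau^2}{8L}-\frac{J(K)-J(K^*)}{16L^2}.
\]
On $\B$, \eqref{eq:excess} and R2 give $J(K)-J(K^*)\le2Lg^2nN\le nN$. Solving the recursion proves the claim.
\end{proof}

For finite-valued sensors, the regressions are averages over simulated trajectories.

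\begin{thm}\label{thm:poly}
Assume (H) with $L$ fixed, and let $R\ge1$. Suppose that $c_t=q_t(x)+\frac12|u|^2$, $c_N=q_N$, $0\le q_t\le Rn$ and $\norm{K^c}_\infty\le R$. Suppose also that each sensor has finitely many values, each of probability at least $\omega>0$ under every admissible law with $\norm{K}_\infty\le3R$. Then, for $0<\delta<1$, one can find a law with $J(K)\le J(K^*)+\delta$ with probability at least $1-\delta$. The numbers of simulated trajectories and arithmetic operations are polynomial in $n,N,\kappa,R,1/\omega$ and $1/\delta$.
\end{thm}

\begin{proof}
Run the iteration from $K=0$, with $\tau=\min\{\eps,\sqrt{\delta/(4LnN)}\}$ and $k=\lceil16L^2\log(2nN/\delta)\rceil$. While the estimates are accurate, the previous proof gives $\norm{K}_\infty\le2(R+\eps)\le3R$. Differentiating the Gaussian density, as in \cite{williams}, gives
\[
G^K_{t,i}=K_{t,i}+\E_K\Big[b_{t,i}^Tw_{t,i}\sum_{s>t}c_s\ \Big|\ y_{t,i}\Big].
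\]
The variable inside the expectation has conditional second moment at most $C(R^2nN)^2$. Each step requires at most $nN/\omega$ conditional means, each on an event of probability at least $\omega$. Estimate them by sample averages over fresh trajectories. By Chebyshev's inequality and a union bound over all steps, polynomially many trajectories make every error at most $\tau$ with probability at least $1-\delta$.
\end{proof}

For example, take the networks of theorem \ref{thm:explicit} with $r=1$ and standard Gaussian $x_1$. Let the drift depend only on the signs of the states, and let sensor $i$ report the signs in $\Lambda_i(\kappa_0)$. Then $K^c$ is bounded and depends only on the signs, so (H) holds as in theorem \ref{thm:radius}. The constants $R$ and $\omega$ are independent of $n$ and $N$.

\section{LIMITS OF THE RESULT}\label{sec:limits}

Two examples show that the conditions on the radius and on the accuracy are needed. In both, $N=3$ and
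\[
c_1=\tfrac12|u|^2,\qquad c_2=\tfrac12|u-k(x)|^2,\qquad c_3=0 .
\]
Thus $K_1^c=0$, $K_2^c=k$ and $A_t=\frac12|v|^2$. Condition R2 is immediate, and R1 holds because the horizon is bounded. States that we do not specify are constant.

\begin{thm}\label{thm:hard}
For every $\kappa$ there is an $L$ such that it is NP-hard to compute the optimal cost to within $1/3$ on $L$-regular networks in which controller $i$ observes $\Lambda_i(\kappa)$.
\end{thm}

\begin{proof}
Barahona \cite{barahona} proved that it is NP-hard to minimize $\sum_{\{i,j\}}\gamma_{ij}\sigma_i\sigma_j$ over signs $\sigma_i=\pm1$, where the sum runs over the edges of a two-layer square grid and $\gamma_{ij}\in\{-1,0,1\}$. Attach to each grid node $i$ a path of length $\kappa+1$ that ends at a node $i^*$.

At time $2$, grid node $i$ has state $(\chi_i,s_i)$. Here $\chi_i$ is $u_{1,i}$ plus standard Gaussian noise, and $s_i$ is an independent uniform sign. Set $k_{i^*}=s_i\sqrt{2\psi_i}$, with
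\[
\psi_i=\frac{\pi\sqrt e}2(1+\cos\chi_i)+\sum_{j\sim i}(1+\gamma_{ij}\sin\chi_i\sin\chi_j),
\]
where $j$ runs over the grid neighbors of $i$. Set $k=0$ at all other nodes. The graph has polynomial growth, and $k$ is bounded and has range $\kappa+2$. Hence the network is $L$-regular with $L$ depending only on $\kappa$.

Node $i^*$ observes only constant states. Its best action at time $2$ is zero, at cost $\E\psi_i$. The actions $u_i=u_{1,i}$ of the grid nodes are constants, and all remaining actions are best set to zero. Up to an explicit additive constant, the cost is then
\[
\sum_i\Big(\frac{u_i^2}2+\frac\pi2\cos u_i\Big)+\frac2e\sum_{\{i,j\}}\gamma_{ij}\sin u_i\sin u_j .
\]
The function $u-\frac\pi2\sin u$ is negative on $(0,\pi/2)$ and positive on $(\pi/2,\infty)$. So each term of the first sum is minimized at $u_i=\pm\pi/2$. The second sum is multilinear in the numbers $\sin u_i$, so it also has a minimizer of this form. The optimal cost is therefore a known constant plus $2/e$ times the integer $\min_\sigma\sum\gamma_{ij}\sigma_i\sigma_j$. Since $1/3<1/e$, the stated accuracy determines this integer.
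\end{proof}

\begin{thm}\label{thm:parity}
There is an absolute constant $L$ with the following property. Whenever $\kappa\ge2$ and $\kappa^{-1/2}<\delta\le1$, some $L$-regular network with sensors of range $\kappa$ has an admissible law within $\delta$ of $K^c$ that is person-by-person optimal but not optimal. Thus the tolerance in (H) must decrease at least as a power of $\kappa$.
\end{thm}

\begin{proof}
We use the parity construction from index coding \cite{birk}. Take a path with nodes $0,\dots,\kappa$. Each node $i\ge1$ holds an independent uniform sign $s_i$ at times $1$ and $2$, and $x_{2,0}=u_{1,0}+w_{1,0}$. At time $1$, node $0$ observes all the signs. At time $2$, node $i\ge1$ observes $x_{2,0}$ and all signs except $s_i$. All other sensors are constant. Put $k_0=0$ and $k_i=\delta s_i$.

The zero law is within $\delta$ of $K^c$ and has $2J=\kappa\delta^2$. It is person-by-person optimal, because a signal that nobody uses only adds cost, and without a signal node $i$ has no information about $s_i$. Now consider
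\[
u_{1,0}=\theta\prod_js_j,\qquad u_{2,i}=\delta\theta\,x_{2,0}\prod_{j\ne i}s_j .
\]
This law has $2J=\theta^2+\kappa\delta^2(1-\theta^2+\theta^4)$. Since $\kappa\delta^2>1$, this is less than $\kappa\delta^2$ for small $\theta\ne0$.
\end{proof}

\section{Discussion and Related Work}

Radner \cite{radner} proved that stationarity implies global optimality for convex static teams. Partial nestedness \cite{hochu} reduces a linear quadratic dynamic team to a static one, and quadratic invariance \cite{rl06} gives a convex parametrization of linear controllers. A change of measure such as \eqref{eq:density} also makes a dynamic team static \cite{wits88}, but it does not preserve convexity in general \cite{ys17}. For nonclassical patterns, Srikant and Ba\c{s}ar \cite{srikant} obtained asymptotically optimal laws under weak coupling. Lu and Li \cite{luli} recently studied when the linear law is globally optimal in Witsenhausen's two-stage problem. Theorem \ref{thm:global} concerns nonlinear plants, and its hypothesis is uniform in the number of controllers and stages.

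The closest results on networks are based on decay of influence. Shin et al.\ \cite{shin} show that truncating the centralized linear quadratic gain loses an amount that is exponentially small in $\kappa$. For networked Markov decision processes, Qu, Wierman and Li \cite{qwl} find approximately stationary local policies, and Zhang et al.\ \cite{zhang} find policies whose global optimality gap decreases with $\kappa$. Recent work refines the conditions for locality \cite{chak} and treats continuous spaces \cite{wang}. Our conditions R1 and R3 are of the kind used in this literature. At a fixed radius, truncation bounds leave an error at every node, and they do not identify the best local law. To our knowledge, theorem \ref{thm:radius} is the first result that gives exact global optimality for nonlinear networks at a radius independent of their size.

The decomposition \eqref{eq:hessian} is known in policy search. Furmston, Lever and Barber \cite{furmston} observed that its cross term vanishes at an optimum when the policy class is sufficiently rich. Bhandari and Russo \cite{bhandari} proved that stationary policies are optimal for classes closed under policy improvement, and approximately optimal under approximate closure. Our class is not closed in this sense, and the cross term does not vanish. The exact conclusion comes from theorem \ref{thm:signal} and the clipping argument.

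The surrogate of \cite{dtf} is convex for every control-affine plant in its model and under any convex constraint on the gains. The same authors later used the Gaussian likelihood to make a sufficiently risk-averse objective convex \cite{dft14}. Both methods apply more widely than ours, and both change the objective. We keep the expected cost and restrict the plant. One restriction deserves emphasis: (H) is a uniform bound. It typically fails for linear plants with unobserved linear couplings, where the unobserved part of $K^c$ is unbounded.

\section{CONCLUSION}

For regular nonlinear networks, memoryless structured design becomes an exactly convex problem at a sensing radius that does not grow with the network or the horizon. Beyond that radius, local regressions reach the global optimum. Three questions remain open: 1) whether diagonal dominance can be weakened to positive definiteness, 2) what the best exponent in (H) is, and 3) whether there is a counterpart for the worst-case gain studied in \cite{dtf}.

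\section{APPENDIX}

\subsection{Proofs}

The first proof checks a contraction over a finite block of time, in the manner of \cite{maes}.

\begin{thm}\label{thm:forget}
Under (H), every $K\in\B$ satisfies P1.
\end{thm}

\begin{proof}
We first note that the maximal coupling is a Lipschitz function of its marginals in the total variation norm. This is clear for the diagonal part and for the two residual measures. If the residuals $\alpha,\beta$ have mass $\tau$ and $\alpha',\beta'$ have mass $\tau'$, then
\[
\Big\|\frac{\alpha\otimes\beta}\tau-\frac{\alpha'\otimes\beta'}{\tau'}\Big\|
\le\norm{\alpha-\alpha'}+\norm{\beta-\beta'}+|\tau-\tau'|,
\]
where a term of zero mass is read as zero.

Choose an integer $T\le M$ such that $\Omega=L(1+\kappa T)^L$ satisfies $Le^{-T/L}\le1/(4\Omega)$. Start a pair of copies under $K$ and a pair of copies under $K^c$ from the same two states at time $s$. Each pair is coupled node by node. Couple the two pairs to each other node by node as well.

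Suppose that the pairs agree on $\Lambda_j(\kappa)$ at some time. Since $K$ has range $\kappa$ and is within $2g$ of $K^c$, their corresponding inputs at $j$ differ by at most $2g$. The transition laws at $j$, and hence their maximal couplings, then differ by at most $Cg$. So a new disagreement between the pairs appears at $j$ with probability at most $Cg$.

A disagreement between the pairs at node $i$ and time $s+T$ requires a new disagreement in $\Lambda_i(\kappa T)$ during one of the $T$ steps. By R1, the two copies under $K$ therefore satisfy
\[
\Pr(x_{s+T,i}\ne x'_{s+T,i})\le Le^{-T/L}+CgT\Omega\le\frac1{2\Omega}.
\]
If they start from states that differ only at $j$, this probability is zero for $i\notin\Lambda_j(\kappa T)$.

Let $\delta_jf$ be the supremum of the change in $f$ when only node $j$ changes. We have shown that
\[
\delta_jP_{s,s+T}f\le\frac1{2\Omega}\sum_{i\in\Lambda_j(\kappa T)}\delta_if,
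\qquad\text{and so}\qquad
\sum_j\delta_jP_{s,s+T}f\le\frac12\sum_i\delta_if .
\]
Apply this to the last $\lfloor(t-s)/T\rfloor$ blocks before time $t$. The oscillation of a function is at most the sum of its $\delta_j$, and the remaining steps do not increase it. Since $\sum_i\delta_if\le|I|\osc f$, we get $\osc P_{s,t}f\le2|I|\,2^{-(t-s)/T}\osc f$.
\end{proof}

\begin{thm}\label{thm:togo}
Under (H), every $K\in\B$ satisfies P2 and P3.
\end{thm}

\begin{proof}
We first split the stage loss into local terms. Fix a stage $s$. For $0\le\theta\le1$, put
\[
v(x)=K_s(x)-K_s^c(x),\qquad \gamma_i^\theta(x)=(\partial_{v_i}A_s)(x,\theta v(x)).
\]
Since $\nabla_vA_s(x,0)=0$, R2 gives $|v_i|,|\gamma_i^\theta|\le Cg$.

Suppose that $x$ and $x'$ agree on $\Lambda_i(2\ell)$, with $\ell\ge\kappa$. By R3, $|v_j(x)-v_j(x')|\le Le^{-\ell/L}$ for all $j\in\Lambda_i(\ell)$. Let $\tilde v$ equal $v(x)$ on $\Lambda_i(\ell)$ and $v(x')$ elsewhere. Compare $(x,\theta v(x))$ with $(x',\theta\tilde v)$ by R3, and the latter with $(x',\theta v(x'))$ by R2. This gives
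\[
|\gamma_i^\theta(x)-\gamma_i^\theta(x')|\le(L+L^2)e^{-\ell/L}.
\]
Consequently, for every $\ell\ge0$, changing the states outside $\Lambda_i(\ell)$ changes $v_i$ and $\gamma_i^\theta$ by at most
\[
C\min\{g,e^{-2\ell/M}\}\le C\sqrt g\,e^{-\ell/M}.
\]
For the product $f_{s,i}=v_i\int_0^1\gamma_i^\theta\,d\theta$, the corresponding bound is $Cg^{3/2}e^{-\ell/M}$, and $|f_{s,i}|\le Cg^2$.

Freeze the states outside $\Lambda_i(\ell)$ at fixed values, and take successive differences in $\ell$. This shows that $\gamma_i^1$ is $\sqrt g$-local at $i$ and that $f_{s,i}=\sum_\ell f_{s,i}^\ell$ is $g^{3/2}$-local at $i$. By construction, $A_s(x,v(x))=\sum_if_{s,i}(x)$.

Now let $U(x,u)$ be the expectation in \eqref{eq:Q}. It is the sum, over $k\ge1$, $\ell\ge0$ and nodes $j$, of the terms
\[
U^{k,\ell,j}(x,u)=\E\big[(P_{t+1,t+k}f^\ell_{t+k,j})(x_{t+1})\mid x_t=x,u_t=u\big].
\]
By P1, the function inside this expectation has oscillation at most $Mg^{3/2}e^{-(k+\ell)/M}$. Differentiating the Gaussian density bounds each first and second partial derivative of $U^{k,\ell,j}$ in $u$ by $C$ times that oscillation, for all $(x,u)$.

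The term $U^{k,\ell,j}$ depends on $(x,u)$ only through $\Lambda_j(\ell+\kappa k)$. For fixed $i,k,\ell$, at most $L(1+\ell+\kappa k)^L$ terms therefore involve $u_i$, and each involves at most that many inputs. Summing over $k$ and $\ell$ gives
\[
|\partial_{u_i}U|+\sum_{i'}|\partial_{u_i}\partial_{u_{i'}}U|\le Mg^{3/2}\le\frac g{8L}.
\]
By R2, we also have $\norm{\nabla_vA_t(x,K^0_t(x)-K_t^c(x))}_\infty\le L\eps=g/(8L)$. These bounds and R2 prove P2.

Finally, substitute $u=K_t(x)$. Each nonzero term $\partial_{u_i}U^{k,\ell,j}$ then depends only on $\Lambda_i(3\kappa(k+\ell))$. Grouping the terms by $k+\ell$ shows that $(\partial_{u_i}U)(x,K_t(x))$ is $g^{3/2}$-local at $i$. Adding $\gamma_i^1$ for stage $t$ proves P3.
\end{proof}

\subsection{An Explicit Class of Regular Networks}

Consider $x_{t+1}=a_t(x_t)+u_t+w_t$ on $\R^n$, with $\E|x_1|^2<\infty$ and
\[
c_t(x,u)=\frac{1-r}2|x|^2+\frac r2|u|^2+\sum_iq_{t,i}(x),\qquad 0\le r\le1 .
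\]
The term in $u$ is omitted at $t=N$. Other noise levels and scalar weights reduce to this form by scaling.

\begin{thm}\label{thm:explicit}
Let the graph have polynomial growth, with $|\Lambda_i(1)|\le\Delta$. Let $a_{t,i}$ and $q_{t,i}$ be measurable functions of the states in $\Lambda_i(1)$, with $|a_{t,i}|\le\bar a$ and $0\le q_{t,i}\le\bar q$. Put $\alpha=r\bar a$ and $\beta=\bar q+r(1-r)\bar a^2/2$. If
\[
\Delta^2\beta<(1-\Delta\alpha)^3,
\]
then the network is $L$-regular, with $L$ depending only on $\alpha,\beta,\Delta$ and the growth bound.
\end{thm}

\begin{proof}
Let $\lambda=\Delta\beta/(1-\Delta\alpha)$, so that $\beta+\alpha\lambda=\lambda/\Delta$. By hypothesis we can choose $\rho$ with $\sqrt{\Delta\lambda}<\rho<1-\Delta\alpha$. Then
\begin{equation}\label{eq:rho}
e^{2\mu}\Big(\Delta\lambda+\frac{\Delta^2\alpha^2\rho}{1-\rho}\Big)\le\rho
\end{equation}
for some $\mu>0$, because the bracket is less than $\rho^2+(1-\rho)\rho=\rho$. For matrix-valued functions we use the submultiplicative norm
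\[
[X]=\max_j\sum_ke^{\mu d(j,k)}\sup|X_{jk}|.
\]

Write $V_t(x)=\frac{1-r}2|x|^2+\tilde V_t(x)+\mathrm{const}$ and $W_t(m)=\E\tilde V_t(m+w)$, where $w$ is standard Gaussian. Completing the square in $m=a_t(x)+u$ gives
\[
\tilde V_t(x)=\sum_i\tilde q_{t,i}(x)+Y_t(ra_t(x)),\qquad
Y_t(\zeta)=\min_m\Big\{\frac12|m-\zeta|^2+W_{t+1}(m)\Big\}.
\]
Here $\tilde q_{t,i}=q_{t,i}+r(1-r)a_{t,i}^2/2\in[0,\beta]$. At the last stage, $\tilde q_N=q_N$ and $Y_N=0$. Each $\tilde V_t$ is bounded, so each $W_t$ is smooth.

We show by backward induction that $|\partial_jW_t|\le\lambda$ and $[\nabla^2W_t]\le\rho$. If these bounds hold at $t+1$, then the minimizer $m(\zeta)$ is unique and smooth. It satisfies $\partial m=(I+\nabla^2W_{t+1})^{-1}$ and $\nabla Y_t=\nabla W_{t+1}(m)$. Thus
\[
[\partial m]\le\frac1{1-\rho},\qquad|\partial_iY_t|\le\lambda,\qquad[\nabla^2Y_t]\le\frac\rho{1-\rho}.
\]
The last two bounds also hold for $t=N$.

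Changing $x_j$ changes $\tilde V_t$ by at most $2|\Lambda_j(1)|\lambda/\Delta$. The Gaussian weights $w_j$ and $w_j^2-1$ have mean zero and absolute mean at most one. Hence $|\partial_jW_t|$ and $|\partial_j^2W_t|$ are at most $|\Lambda_j(1)|\lambda/\Delta\le\lambda$.

For $j\ne k$, we have $\partial_j\partial_kW_t(m)=\E[w_jw_k\tilde V_t(m+w)]$. Averaging over the signs of $w_j$ and $w_k$ bounds this by one quarter of the largest mixed difference of $\tilde V_t$ in $(x_j,x_k)$. To bound that difference, interpolate the four values of $ra_t$ bilinearly. The two first derivatives of the interpolant are supported on $\Lambda_j(1)$ and $\Lambda_k(1)$, with entries at most $2\alpha$. Its mixed derivative is supported on their intersection, with entries at most $4\alpha$. The chain rule gives
\[
|\partial_j\partial_kW_t|\le\frac\lambda\Delta|\Lambda_j(1)\cap\Lambda_k(1)|
+\alpha^2\sum_{i\in\Lambda_j(1)}\sum_{l\in\Lambda_k(1)}\sup|\partial_i\partial_lY_t| .
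\]
This also holds for $j=k$, by the previous paragraph. Multiplying by $e^{\mu d(j,k)}$ and summing over $k$ bounds $[\nabla^2W_t]$ by the left side of \eqref{eq:rho}. This completes the induction.

It remains to check R1--R3. With $m=m(ra_t(x))$, we have
\[
K_t^c=m-a_t,\qquad \partial_{v_i}A_t(x,v)=v_i+\partial_iW_{t+1}(m+v)-\partial_iW_{t+1}(m).
\]
The Hessian of $A_t$ is $I+\nabla^2W_{t+1}$, which gives R2.

Let $(x,v)$ and $(x',v')$ be as in R3, and put $m'=m(ra_t(x'))$. The drifts agree on $\Lambda_i(\ell-1)$, so for every node $k$,
\[
|m_k-m_k'|+|v_k-v_k'|\le\Big(\frac{2\alpha}{1-\rho}+2\Big)e^{-\mu(\ell-d(i,k))}.
\]
Together with $[\nabla^2W_{t+1}]\le\rho$, this gives R3.

Finally, two unit-variance Gaussians with means $m_i,m_i'$ are at total variation distance at most $|m_i-m_i'|/2$. Under the node by node coupling, the conditional probability of a disagreement at $i$ is therefore at most
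\[
\alpha\sum_l\sup|\partial_lm_i|\sum_{j\in\Lambda_l(1)}\mathbf 1[x_{t,j}\ne x'_{t,j}].
\]
Thus $\max_i\Pr(x_{t,i}\ne x'_{t,i})$ contracts at each step by the factor $\Delta\alpha/(1-\rho)<1$. This gives R1.
\end{proof}

\end{document}
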